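# Transforming Proof Tableaux into Rewriting Induction over a Termination-Preserving Conversion of While Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizutani and Nishida transform a proof tableau of Hoare logic into an inference sequence of rewriting induction. Their sequence is valid if the rewrite system of the program terminates on all terms, a condition that can fail for totally correct programs. For deterministic *while* programs over the integers with quantifier-free pre- and post-conditions, we give a new conversion with quadratically many rules. The converted system follows the program step by step, and it is terminating exactly when the program halts under its pre-condition. Over this system, every tableau with quantifier-free or existential assertions is transformed into a sequence that is valid if and only if the program is totally correct. With nonlinear constraints, total correctness is equivalent to the existence of a valid sequence. We also transform sequences back into tableaux if they are *one-sided*, which roughly means that no equation compares two running states. In linear arithmetic, one-sided sequences over the new system and tableaux establish the same triples.

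## 1 Introduction

*Rewriting induction* (RI) [16] proves that all ground instances of an equation follow from a rewrite system. Its extension to *logically constrained term rewriting systems* (LCTRSs) [10] is used to verify imperative programs [8]. The induction runs along reductions, so an inference sequence of RI counts as *valid* only if the system, together with the induction hypotheses, is terminating. Recent work relaxes the ordering conditions on the hypotheses [9] and admits existentially quantified equations [15], but still works with terminating systems.

Mizutani and Nishida [13] connected RI with Hoare logic. They convert a *while* program $P$ into an LCTRS $\mathcal R_P$, and a proof tableau for $\{\varphi\}P\{\psi\}$ into an inference sequence. Their main theorem says that *if $\mathcal R_P$ is terminating*, then the sequence is valid and $P$ is totally correct. Termination of $\mathcal R_P$ concerns all states, including unreachable ones, so the theorem misses even simple totally correct programs. They leave open how to obtain valid sequences from tableaux with ranking functions, and how to go back from RI to tableaux.

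In this paper, we replace their sufficient condition by a necessary and sufficient one. Since validity includes termination of the LCTRS, this requires a new conversion. For a deterministic *while* program $P$ over the integers and quantifier-free $\varphi,\psi$, we proceed in four steps.

1. We construct from $P$ and $\varphi$ an LCTRS $\mathcal R^\circ$ that is terminating if and only if $P$ halts under $\varphi$ (Theorem 5.3).
2. We transform every tableau with quantifier-free or existential assertions into a sequence over $\mathcal R^\circ$ that is **valid if and only if $P$ is totally correct** (Theorem 5.5).
3. We deduce that, with nonlinear constraints, a valid sequence exists exactly for the totally correct triples (Theorem 5.6). Some of these have no quantifier-free tableau.
4. We transform one-sided sequences, over either $\mathcal R_P$ or $\mathcal R^\circ$, back into tableaux, and this preserves linearity (Theorem 6.4). Over $\mathcal R_P$, one two-sided lemma can make a linear tableau impossible (Theorem 6.6).

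There are two close approaches to the first step. Nishida and Kato [14] add loop invariants to the constraints of the rules. We show that adding decidable invariants to $\mathcal R_P$ cannot always succeed (Theorem 5.7). Buruiană and Ciobâcă [3] add a decreasing counter, for which the user supplies a bound on the running time. Our conversion needs neither invariants nor bounds. It uses restarts with a growing clock, an idea from undecidability proofs for mortality [1, 11].

The third step is Cook's completeness argument [4] combined with Matiyasevich's theorem [12]. The fourth is related to known correspondences between invariants and loop summaries [6], and between invariants and cyclic proofs [2, 18].

The main contribution is a conversion that preserves executions, termination and *proofs* at once: the assertions of any given tableau suffice for the RI proof, even if they say nothing about termination.

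Sections 2–4 recall LCTRSs, programs, tableaux and RI. Section 5 presents the conversion and the transformation of tableaux. Section 6 treats the converse direction, and Section 7 concludes.

## 2 Preliminaries

We follow [8, 10, 13] and assume the basic notions of term rewriting.

### 2.1 Logically Constrained Term Rewriting Systems

The sorts are $\mathit{int}$, $\mathit{bool}$ and $\mathit{state}$. The *values* are the integer numerals, $\mathsf{true}$ and $\mathsf{false}$. The *calculation symbols* are $+,-,*,\mathsf{exp},\mathsf{div},\mathsf{mod}$, the comparisons and the Boolean connectives, all interpreted as total computable functions. *Logical terms* are built from these symbols and variables of sort $\mathit{int}$ or $\mathit{bool}$. A *constraint* is a logical term of sort $\mathit{bool}$. A substitution *respects* a constraint if it maps its variables to values and makes it true.

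A term, formula, program or proof is *linear* if it has no $\mathsf{exp}$, every product has a numeral factor, and every divisor is a numeral. By Presburger's quantifier elimination, every linear first-order formula is effectively equivalent to a linear constraint.

The *logical variables* of a rule $\ell\to r\ [\xi]$ are those of $\xi$ and those of $r$ that are not in $\ell$. The rule rewrites $\ell\gamma$ to $r\gamma$, in any context, if $\gamma$ maps the logical variables to values and makes $\xi$ true. Every LCTRS implicitly has the *calculation rules* $f(\vec x)\to y\ [y=f(\vec x)]$ for the calculation symbols $f$. We write $\overline s$ for the normal form of a ground term $s$ under these rules.

The roots of the left-hand sides of the other rules are *defined symbols*. Symbols that are neither defined nor calculation symbols are *constructors*. An LCTRS is *quasi-reductive* if its ground normal forms are constructor terms. A left-linear, non-overlapping LCTRS whose rules have no variables outside their left-hand sides is confluent [10].

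We write $s\,[\chi]\sim t\,[\chi']$ if the two constrained terms have the same instances under substitutions respecting their constraints. A *base step* with $\ell\to r\ [\xi]$ replaces a subterm $\ell\gamma$ of $s\,[\chi]$ by $r\gamma$. It requires that $\gamma$ maps the logical variables to values or variables of $\chi$, and that $\chi\Rightarrow\xi\gamma$ is valid. Constrained terms are rewritten by ${\sim}\cdot{\to_{\mathtt{base}}}\cdot{\sim}$. The definitions give directly:

> $(*)$ If a rule rewrites $s\,[\chi]$ to $t\,[\chi']$ and $\gamma$ respects $\chi$, then that rule rewrites $s\gamma$ to some $t\delta$ such that $\delta$ respects $\chi'$.

### 2.2 While Programs

We fix a program $P$ and constraints $\varphi,\psi$ over integer variables $\vec x=x_1,\dots,x_n$. The program is a nonempty sequence of the statements below, as are its branches and loop bodies. Its lines are $1,\dots,m$, where line $m$ is blank. Each statement contributes *edges* $(i,g,\vec e,j)$, consisting of a source line, a guard, an update and a target line.

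| Statement | Edges |
|---|---|
| $i$: $x_k:=e$ | $(i,\mathsf{true},\vec x\{x_k\mapsto e\},i+1)$ |
| $i$: **skip** | $(i,\mathsf{true},\vec x,i+1)$ |
| $i$: **if** $(g)$ { … $j$: } **else** { … $k$: } | $(i,g,\vec x,i+1)$, $(i,\neg g,\vec x,j+1)$, $(j,\mathsf{true},\vec x,k+1)$, $(k,\mathsf{true},\vec x,k+1)$ |
| $i$: **while** $(g)$ { … $j$: } | $(i,g,\vec x,i+1)$, $(i,\neg g,\vec x,j+1)$, $(j,\mathsf{true},\vec x,i)$ |

In a state $(i,\vec v)$ with $i<m$, exactly one edge from $i$ has a true guard, and it leads to $(j,\vec e(\vec v))$. The execution on input $\vec v$ starts in $(1,\vec v)$ and halts on reaching line $m$. A state is *reachable* if it occurs in the execution on an input satisfying $\varphi$. We say that $P$ *halts under $\varphi$* if all such executions halt.

The triple $\{\varphi\}P\{\psi\}$ holds if $\psi$ is true in every reachable state on line $m$. The triple $[\varphi]P[\psi]$ holds, or $P$ is *totally correct*, if in addition $P$ halts under $\varphi$.

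### 2.3 Converting *while* Programs to LCTRSs

The LCTRS $\mathcal R_P$ of [13] has a rule $\mathsf{state}_i(\vec x)\to\mathsf{state}_j(\vec e)\ [g]$ for each edge, where $\mathsf{state}_m$ is written $\mathsf{end}$. The post-condition is tested by
$$\mathcal R_{\mathit{check}}=\{\ \mathsf{chk}(\mathsf{end}(\vec x))\to\mathsf{true}\ [\psi],\quad \mathsf{chk}(\mathsf{end}(\vec x))\to\mathsf{false}\ [\neg\psi]\ \},$$
where $\mathsf{chk}:\mathit{state}\Rightarrow\mathit{bool}$. The triple is represented by the equation
$$E_P:\quad \mathsf{chk}(\mathsf{state}_1(\vec x))\approx\mathsf{true}\ [\varphi].$$

## 3 Proof Tableaux of Hoare Logic

An *assertion* is a first-order formula over the integer signature with free variables among $\vec x$. (Any further free variables in a tableau can be replaced by fixed values.) An assertion is *existential* if it has a prenex form $\exists\vec u.\,\alpha$ with $\alpha$ a constraint. This includes the quantifier-free assertions of [13].

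**Definition 3.1.** A *proof tableau* for $\{\varphi\}P\{\psi\}$ is an annotation of $P$ that starts with $@\varphi$ and ends with $@\psi$. Of two adjacent assertions, the first must imply the second. Each statement must stand between two assertions in one of the following forms, up to logical equivalence:

- $@\xi\{x\mapsto e\};\ x:=e;\ @\xi$,
- $@\xi;\ \mathbf{skip};\ @\xi$,
- $@\xi;\ \mathbf{if}(g)\{@\xi\wedge g;\dots;@\eta\}\,\mathbf{else}\,\{@\xi\wedge\neg g;\dots;@\eta\};\ @\eta$,
- $@\zeta;\ \mathbf{while}(g)\{@\zeta\wedge g;\dots;@\zeta\};\ @\zeta\wedge\neg g$.

We use tableaux through Floyd's equivalent formulation [7]. Assertions $A_1,\dots,A_m$ form an *inductive family* if the following implications are valid:
$$\varphi\Rightarrow A_1,\qquad A_i\wedge g\Rightarrow A_j(\vec e)\ \text{ for each edge }(i,g,\vec e,j),\qquad A_m\Rightarrow\psi .$$
Once a state satisfies its assertion, so do all later states. In particular, an inductive family implies $\{\varphi\}P\{\psi\}$.

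**Lemma 3.2.** *Tableaux and inductive families can be converted into each other. Both conversions preserve being quantifier-free or existential, and they preserve linearity if $P,\varphi,\psi$ are linear.*

*Proof.* Given a tableau, let $A_i$ be the assertion directly before line $i$. The implication for an edge follows from the form of its statement and the chain of adjacent assertions leading to its target. For example, a loop on lines $i$ to $j$ has $A_i=A_j=\zeta$, with chains from $\zeta\wedge g$ to $A_{i+1}$ and from $\zeta\wedge\neg g$ to $A_{j+1}$.

Given a family, we build by induction a tableau from $A_i$ to $A_l$ for every statement sequence occupying lines $i,\dots,l-1$. Sequences are handled by concatenation. For single statements, numbered as in Section 2.2, we take

- $@A_i;\ @A_{i+1}\{x\mapsto e\};\ x:=e;\ @A_{i+1}$,
- $@A_i;\ @A_{i+1};\ \mathbf{skip};\ @A_{i+1}$,
- $@A_i;\ \mathbf{if}(g)\{@A_i\wedge g;T';@A_{k+1}\}\,\mathbf{else}\,\{@A_i\wedge\neg g;T'';@A_{k+1}\};\ @A_{k+1}$,
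- $@A_i;\ \mathbf{while}(g)\{@A_i\wedge g;T';@A_i\};\ @A_i\wedge\neg g;\ @A_{j+1}$,

where $T',T''$ are the tableaux of the bodies. Each new pair of adjacent assertions is justified by an edge. Finally, we add $@\varphi$ at the start and $@\psi$ at the end. □

## 4 Rewriting Induction on LCTRSs

An equation $s\approx t\ [\chi]$ is an *inductive theorem* of $\mathcal R$ if $s\gamma\leftrightarrow^*_{\mathcal R}t\gamma$ for every substitution $\gamma$ of ground constructor terms for its variables that respects $\chi$. RI works on pairs $(\mathcal E,\mathcal H)$ of a finite set of equations and a finite set of rules, the *hypotheses*. A step $\vdash$ removes an equation $s\approx t\ [\chi]$, read in either direction, from $\mathcal E$ by one of the five rules used in [13].

- **CaseSplitting.** Choose a subterm $s|_p=f(\vec a)$ with $f$ defined and $\vec a$ constructor terms. For each renamed rule $\ell\to r\ [\xi]$ of $\mathcal R$ such that $\ell$ and $s|_p$ have a most general unifier $\gamma$, add $s[r]_p\gamma\approx t\gamma\ [\chi\gamma\wedge\xi\gamma]$.
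- **Expansion.** Do the same, and add $s\to t\ [\chi]$ to $\mathcal H$.
- **Simplification.** Add a one-step reduct of the equation under $\mathcal R\cup\mathcal H$. As in [8], the equation is viewed as a constrained term with root $\approx$.
- **Generalization.** Add $s\approx t\ [\chi']$, where $\chi\Rightarrow\chi'$ is valid.
- **Deletion.** Add nothing, provided $s=t$ or $\chi$ is unsatisfiable.

An *inference sequence for $E$* has the form $(\mathcal E,\emptyset)\vdash^*(\emptyset,\mathcal H)$ with $E\in\mathcal E$. The other members of $\mathcal E$ are *lemmas*. The sequence is *valid* if $\mathcal R\cup\mathcal H$ is terminating.

**Theorem 4.1** ([8], in the form used in [13])**.** *Let $\mathcal R$ be quasi-reductive, with ground terms of every sort and with the values as its only constructors of sorts $\mathit{int}$ and $\mathit{bool}$. If there is a valid inference sequence for $E$, then $E$ is an inductive theorem of $\mathcal R$.*

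## 5 Transforming a Proof Tableau into an Inference Sequence

We first explain the construction on a small program, and then give it in general.

### 5.1 Overview

Consider the following program, with pre-condition $x\ge0$ and post-condition $x=0$.

```
1  while (x ≠ 0) {
2      x := x - 1;
3  }
4
```

It is totally correct, and it has a tableau with loop invariant $\mathsf{true}$. But $\mathcal R_P$ diverges from $\mathsf{state}_1(-1)$, so no sequence over $\mathcal R_P$ is valid.

We run a *watchdog* beside the program. It stores the input $y$ and replays the execution on $y$, with its own line number $q$, variable $z$ and clock $c$. When the clock runs out, the replay restarts with a larger budget $b$. If the replay finishes, or if the stored data are illegal, the whole computation stops with the result $z$. Each rule that continues the computation combines a step of the program with a move of the watchdog, as in
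$$\mathsf{st}_2(x,y,b,c,q,z)\to\mathsf{st}_3(x-1,y,b,c-1,2,z)\quad[\,y\ge0\wedge c>0\wedge q=1\wedge z\ne0\,].$$

From a proper initial term the replay never overtakes the program, so the watchdog has no effect. From an unreachable term such as $\mathsf{st}_1(-1,5,0,0,1,0)$, the budget eventually covers the 16 steps of the execution on $5$, and the reduction ends in $\mathsf{end}(0)$.

The RI proof does not have to show that the watchdog never intervenes. It only shows that an intervention would give a correct result, and for this it applies the given assertions to the replay. In the example, the induction hypothesis for line 1 is
$$\mathsf{chk}(\mathsf{st}_1(x,y,b,c,q,z))\to\mathsf{true}\quad[\,y\ge0\wedge(1\le q<4\vee(q=4\wedge z=0))\,].$$

### 5.2 Formalization

Let $\vec w=(\vec y,b,c,q,\vec z)$ be fresh integer variables, where $\vec y$ and $\vec z$ have length $n$. Put
$$\rho\ :=\ \varphi(\vec y)\wedge 1\le q<m .$$
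A *move* is one of the following pairs $(h,\vec d)$ of a guard and an update of $\vec w$.

- The *replay* of an edge $(k,g,\vec e,l)$ has $h=(\rho\wedge c>0\wedge q=k\wedge g(\vec z))$ and $\vec d=(\vec y,b,c-1,l,\vec e(\vec z))$.
- The *restart* has $h=(\rho\wedge c\le0)$ and $\vec d=(\vec y,b+1,b,1,\vec y)$.

These guards are mutually exclusive, and their disjunction is equivalent to $\rho$.

**Definition 5.1.** The LCTRS $\mathcal R^\circ$ consists of the rules
$$\begin{array}{lll}
\text{(W1)}&\mathsf{st}_i(\vec x,\vec w)\to\mathsf{st}_j(\vec e,\vec d)\ \ [g\wedge h]&\text{for each edge }(i,g,\vec e,j)\text{ and move }(h,\vec d),\\
\text{(W2)}&\mathsf{st}_i(\vec x,\vec w)\to\mathsf{end}(\vec z)\ \ [\neg\rho]&\text{for }1\le i<m,\\
\text{(W3)}&\mathsf{st}_m(\vec x,\vec w)\to\mathsf{end}(\vec x).
\end{array}$$
We abbreviate $\mathsf{st}_1(\vec x,\vec x,b+1,b,1,\vec x)$ to $\mathit{start}(\vec x,b)$ and represent the triple by
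$$E^\circ:\quad\mathsf{chk}(\mathit{start}(\vec x,b))\approx\mathsf{true}\ [\varphi].$$

In these rules and in the equations of this subsection, the constraint tacitly includes $v=v$ for every variable $v$, so that all variables stand for values. Inference sequences for $E^\circ$ are taken over $\mathcal R^\circ\cup\mathcal R_{\mathit{check}}$. The guards of the rules for each symbol are exclusive and exhaustive. Hence this system is confluent and satisfies the assumptions of Theorem 4.1.

The defined symbols of $\mathcal R^\circ$ and of $\mathcal R_P$ are called *running symbols*. For a tuple $\vec v$ of values, $f(\vec v)$ is a *configuration* if $f$ is a running symbol, and $\mathsf{end}(\vec v)$ is a *final term*. Exactly one rule applies to a configuration $\kappa$. Applying it and calculating the arguments gives the *successor* $\kappa^+$. The *run* from $\kappa$ is $\kappa,\kappa^+,\kappa^{++},\dots$, up to a final term if one is reached.

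**Lemma 5.2.** *Let $\varphi(\vec v)$ hold, let $b\in\mathbb Z$, and let $(i_0,\vec v_0),(i_1,\vec v_1),\dots$ be the execution on $\vec v$. For each index $t$ of this execution, the $t$-th term of the run from $\overline{\mathit{start}(\vec v,b)}$ has the form*
$$\mathsf{st}_{i_t}(\vec v_t,\vec v,b',c',i_s,\vec v_s)\quad\text{with } s\le t .$$
*If $i_t=m$, the next term is $\mathsf{end}(\vec v_t)$.*

*Proof.* We use induction on $t$, starting with $s=t=0$. If $i_t<m$, then also $i_s<m$, so $\rho$ holds and (W1) applies. It advances $t$ by one and replaces $s$ by $s+1$ or by $0$. If $i_t=m$, then (W3) applies. □

**Theorem 5.3.** *Let $\mathcal H$ be a set of rules of the form $\mathsf{chk}(s)\to\mathsf{true}\ [\chi]$. The following are equivalent:*

*(a) $P$ halts under $\varphi$.*

*(b) $\mathcal R^\circ$ is terminating.*

*(c) $\mathcal R^\circ\cup\mathcal R_{\mathit{check}}\cup\mathcal H$ is terminating.*

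*Proof.* Clearly (c) implies (b), and (b) implies (a) by Lemma 5.2. Assume (a).

Suppose that the run from some configuration is infinite. All its steps use (W1), so $\rho$ holds throughout. The arguments $\vec y$ keep a constant value $\vec v$, which satisfies $\varphi$. By (a), the execution on $\vec v$ halts, say after $N$ steps.

A replay requires $c>0$ and decreases $c$, so the run contains infinitely many restarts. If $b$ is initially $b_0$, these set $c$ to $b_0,b_0+1,b_0+2,\dots$ in turn. Take a restart that sets $c\ge N$. It also sets $(q,\vec z)=(1,\vec v)$. The next $N$ moves are therefore replays following the execution on $\vec v$, and they lead to $q=m$. This contradicts $\rho$. Thus all runs are finite.

We now consider arbitrary terms. Calculations alone terminate, since each removes a calculation symbol. This covers terms of sort $\mathit{int}$. In a term of sort $\mathit{state}$, every other step takes place at the root and requires all arguments to be values. An infinite reduction would thus give an infinite run.

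In a term of sort $\mathit{bool}$, no step creates an occurrence of $\mathsf{chk}$, and each step with $\mathcal R_{\mathit{check}}\cup\mathcal H$ removes one. So there are only finitely many such steps. After the last one, each of the finitely many arguments of $\mathsf{chk}$ admits only finitely many steps. All remaining steps are calculations. This proves (c). □

Next we transform tableaux. Let $|P|$ be the number of lines of $P$ plus the number of operators in its assignments.

**Lemma 5.4.** *From a tableau for $\{\varphi\}P\{\psi\}$ with existential assertions, one can compute an inference sequence*
$$(\{E^\circ\},\emptyset)\vdash^*(\emptyset,\mathcal H)$$
*of $O(|P|^2)$ steps, in which all hypotheses have the form $\mathsf{chk}(s)\to\mathsf{true}\ [\chi]$. The sequence is linear if $P$ and the tableau are.*

*Proof.* Let $A_1,\dots,A_m$ be the inductive family of the tableau, and put
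$$J_i(\vec x,\vec w)\ :=\ A_i(\vec x)\wedge\varphi(\vec y)\wedge\bigvee_{k=1}^m\big(q=k\wedge A_k(\vec z)\big).$$
The following implications are valid.

- (J1) $\varphi(\vec x)\Rightarrow J_1(\vec x,\vec x,b+1,b,1,\vec x)$. This follows from $\varphi\Rightarrow A_1$.
- (J2) $J_i\wedge g\wedge h\Rightarrow J_j(\vec e,\vec d)$ for each rule (W1). The first conjunct follows from the implication for the edge, and $\vec y$ is unchanged. The third conjunct follows from the implication for the replayed edge or, for a restart, from $\varphi(\vec y)\Rightarrow A_1(\vec y)$.
- (J3) $J_i\wedge\neg\rho\Rightarrow\psi(\vec z)$. The premise forces $q=m$, and hence $A_m(\vec z)$.
- (J4) $J_m\Rightarrow\psi(\vec x)$.

Write $J_i$ as $\exists\vec u.\,\alpha_i$ with $\alpha_i$ a constraint, and let $E_i$ be $\mathsf{chk}(\mathsf{st}_i(\vec x,\vec w))\approx\mathsf{true}\ [\alpha_i]$. We proceed in rounds. Between rounds, every equation in $\mathcal E$ is of one of two kinds.

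- An *exit* is $\mathsf{chk}(\mathsf{end}(\vec t))\approx\mathsf{true}\ [\chi]$, where $\vec t$ consists of variables and $\chi\Rightarrow\psi(\vec t)$ is valid.
- An *arrival at $j$* is $\mathsf{chk}(\mathsf{st}_j(\vec t))\approx\mathsf{true}\ [\chi]$, where $\vec t$ contains a calculation symbol and $\chi\Rightarrow J_j(\vec t)$ is valid.

By (J1), $E^\circ$ is an arrival at $1$. Each round processes one equation.

An exit is removed by Simplification with the first rule of $\mathcal R_{\mathit{check}}$, followed by Deletion.

For an arrival, we first remove the calculation symbols from the inside out. For an innermost subterm $a\circ a'$, we use $\sim$ to add $v=a\circ a'$ to the constraint, with $v$ fresh, and rewrite the subterm to $v$. This is one Simplification step. Eventually we obtain
$$\mathsf{chk}(\mathsf{st}_j(\vec a))\approx\mathsf{true}\ [\chi'],$$
where $\vec a$ consists of variables and values and $\chi'\Rightarrow J_j(\vec a)$ is valid. Rename its variables apart from $\vec x,\vec w,\vec u$. Every solution of $\chi'$ has witnesses for $\alpha_j$, so the equation is $\sim$-equivalent to
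$$\mathsf{chk}(\mathsf{st}_j(\vec x,\vec w))\approx\mathsf{true}\ [\chi'\wedge(\vec x,\vec w)=\vec a\wedge\alpha_j].$$
There was at least one Simplification step, and we make this equivalence part of the last one. Generalization now yields $E_j$.

If $E_j$ has been expanded before, its hypothesis rewrites the left-hand side to $\mathsf{true}$, and Deletion applies. Otherwise, we apply Expansion at the argument of $\mathsf{chk}$. A rule (W1) produces an arrival, by (J2) and because $\vec d$ contains $c-1$ or $b+1$. The rules (W2) and (W3) produce exits, by (J3) and (J4).

Each $E_j$ is expanded at most once. So there is one round for $E^\circ$ and at most one for each rule of $\mathcal R^\circ$, after which $\mathcal E$ is empty. The round for a rule takes at most three steps more than the number of calculation symbols in its right-hand side. Summing over the rules gives $O(|P|^2)$. No step introduces a nonlinear term if the input is linear. □

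We arrive at the main result.

**Theorem 5.5.** *For every tableau for $\{\varphi\}P\{\psi\}$ with existential assertions, the sequence of Lemma 5.4 is valid if and only if $[\varphi]P[\psi]$ holds.*

*Proof.* By Theorem 5.3, the sequence is valid if and only if $P$ halts under $\varphi$. The tableau establishes $\{\varphi\}P\{\psi\}$, so this is equivalent to $[\varphi]P[\psi]$. □

Termination of $\mathcal R_P$ implies that $P$ halts under $\varphi$, so Theorem 5.5 covers every triple covered by the main theorem of [13]. Ranking functions for $\mathcal R_P$ also carry over unchanged: on the arguments $\vec x$, a rule (W1) acts as a rule of $\mathcal R_P$, and the other rules end the run.

The theorem also applies to quantifier-free tableaux for total correctness. In these, a loop body is annotated from $\zeta\wedge g\wedge t=N$ to $\zeta\wedge t<N$, where $N$ is fresh and the ranking function $t$ is nonnegative under $\zeta\wedge g$. Quantifying the variables $N$ existentially in all assertions gives an existential inductive family. The ranking functions show that $P$ halts under $\varphi$. Hence the resulting sequence is always valid.

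Finally, we drop the assumption that a tableau is given.

**Theorem 5.6.** *Over the full integer signature, $[\varphi]P[\psi]$ holds if and only if there is a valid inference sequence for $E^\circ$. In that case there is one with no lemmas and $O(|P|^2)$ steps.*

*Proof.* Assume $[\varphi]P[\psi]$. For each $i$, the set of $\vec v$ such that $(i,\vec v)$ is reachable is recursively enumerable. By the Davis–Putnam–Robinson–Matiyasevich theorem [12], every recursively enumerable subset of $\mathbb Z^n$ is defined by a formula $\exists\vec u.\,p(\vec x,\vec u)=0$ with $p$ an integer polynomial. The formulas for these $m$ sets form an inductive family. Now apply Lemma 3.2 and Theorem 5.5.

Conversely, take a valid sequence. Then $\mathcal R^\circ$ is terminating, so $P$ halts under $\varphi$. Let $\vec v$ satisfy $\varphi$, and let $\vec v'$ be the result of its execution. By Lemma 5.2, $\mathsf{chk}(\mathit{start}(\vec v,0))$ reduces to the truth value of $\psi(\vec v')$. By Theorem 4.1, it is convertible to $\mathsf{true}$. Confluence shows that $\psi(\vec v')$ holds. □

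This is a relative completeness result. As in [13], the side conditions of the inference rules and the termination requirement are semantic conditions, and they are undecidable in general.

### 5.3 Comparison with the Original Conversion

One might try to obtain Theorem 5.5 by strengthening the constraints of $\mathcal R_P$, or Theorem 5.6 from quantifier-free tableaux. Neither is possible.

**Theorem 5.7.** *There is a linear program $Q$ such that $[x\ge0]Q[r=0]$ holds and both of the following are true.*

*(a) If decidable conditions that hold in all reachable states of the respective lines are added to the rules of $\mathcal R_Q$, the resulting system is not terminating.*

*(b) The triple $\{x\ge0\}Q\{r=0\}$ has no quantifier-free tableau.*

*Proof.* Let $\mu$ be a partial computable function from $\mathbb N$ to $\{0,1\}$ with no total computable extension. Linear programs simulate counter machines, so there are linear programs $M$ and $M'$ as follows.

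- Started with $x=a\ge0$ and all other variables $0$, $M$ halts exactly if $\mu(a)$ is defined, and then $r=\mu(a)$.
- For $x\ge0$, $M'$ halts and preserves $x$. It sets $r$ to $0$ if $M$ returns $0$ on $x$ within $k$ steps, where $k$ is another input, and to $1$ otherwise.

Let $Q$ be
$$M';\ \mathbf{if}(r=0)\{\text{set all variables except }x\text{ to }0;\ M\}\ \mathbf{else}\ \{r:=0\}.$$
Then $[x\ge0]Q[r=0]$ holds. Let $\sigma_a$ be the state on the first line of the displayed copy of $M$ with $x=a$ and all other variables $0$. If $\mu(a)=0$, then $\sigma_a$ is reachable, by taking $k$ large. If $\mu(a)=1$, the execution from $\sigma_a$ ends with $r=1$.

(a) Suppose the strengthened system is terminating. Given $a$, execute $Q$ from $\sigma_a$. Return $r$ if it halts, and return $1$ as soon as an added condition fails. This computes a total extension of $\mu$, a contradiction.

(b) In any inductive family, the assertion for the line of $\sigma_a$ is true at $\sigma_a$ if $\mu(a)=0$, and false if $\mu(a)=1$. If it were quantifier-free, it would be decidable and would again give a total computable extension of $\mu$. □

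The triple $\{x\ge0\}Q\{\mathsf{true}\}$ has the inductive family consisting of $\mathsf{true}$ alone. So Theorem 5.5 gives it a valid linear sequence, although it has no valid sequence over any system as in (a). Theorem 5.6 gives a valid sequence for the triple in (b), and all constraints in that sequence are quantifier-free.

## 6 Transforming an Inference Sequence into a Proof Tableau

We first give the converse transformation for one-sided sequences, and then show why a restriction is needed.

### 6.1 One-Sided Sequences

Let $\mathcal R$ be $\mathcal R_P\cup\mathcal R_{\mathit{check}}$ or $\mathcal R^\circ\cup\mathcal R_{\mathit{check}}$. A term is *inert* if it is logical or has the form $\mathsf{end}(\vec t)$.

**Definition 6.1.** An equation is *one-sided* if it can be read as $s\approx t\ [\chi]$ such that

- $t$ is inert,
- $s$ is inert or has the form $f(\vec t)$, $\mathsf{chk}(f(\vec t))$ or $\mathsf{chk}(\mathsf{end}(\vec t))$, with $f$ a running symbol, and
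- every variable that does not occur in $\chi$ has sort $\mathit{int}$.

An inference sequence is one-sided if all its equations are.

The sequences of [13] and of Lemma 5.4 are one-sided. The definition also allows any strategy, and lemmas such as $\mathsf{state}_i(\vec t)\approx\mathsf{end}(\vec t')\ [\chi]$ that summarize the rest of the program.

An *instance* of a one-sided equation is a pair $(\overline{s\gamma},\overline{t\gamma})$, where $\gamma$ respects $\chi$ and makes both sides ground. If both sides are inert, we include both orders. Ground terms of sort $\mathit{int}$ calculate to values, so every instance arises from a substitution of values.

We extend successors to all non-inert first components of instances. For a configuration $\kappa$, let $\mathsf{chk}(\kappa)^+=\mathsf{chk}(\kappa^+)$, and let $\mathsf{chk}(\mathsf{end}(\vec v))^+$ be the truth value of $\psi(\vec v)$.

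Fix a one-sided inference sequence, not necessarily valid. Let $G$ be the set of all instances of all equations occurring in it.

**Lemma 6.2.** *Let $(s,t)\in G$.*

*(a) If $s$ is inert, then $s=t$.*

*(b) Otherwise, $(s^+,t)\in G$, or $s=\mathsf{chk}(\kappa)$ for a configuration $\kappa$ and there is a final term $r$ with $(\kappa^+,r)\in G$ and $(\mathsf{chk}(r),t)\in G$.*

*Proof.* We start with an observation.

> $(\dagger)$ If Expansion or CaseSplitting is applied to an equation with an instance $(s,t)$, then $s$ is not inert and $(s^+,t)\in G$.

Indeed, the substitution of values that gives $(s,t)$ turns the chosen subterm into a redex of a rule of $\mathcal R$. Together with the matching substitution, it factors through the most general unifier for that rule. So $(s^+,t)$ is an instance of the equation added for that rule.

Now take the last pair $(\mathcal E,\mathcal H)$ of the sequence in which some $E\in\mathcal E$ has the instance $(s,t)$. The sequence ends with no equations. So the next step removes $E$ and adds no equation with this instance. It cannot be Generalization or, by $(*)$, a calculation, as both preserve instances.

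If the step is Deletion, the two sides of $E$ are identical, since its constraint is satisfiable. Then $s=t$, and $s$ is inert. Every remaining kind of step needs a defined symbol, so that $s$ is not inert. This proves (a).

For (b), Expansion and CaseSplitting give $(s^+,t)\in G$ by $(\dagger)$. Simplification with a rule of $\mathcal R$ gives the same by $(*)$, because calculating the arguments before or after applying the rule has the same result.

It remains to treat Simplification with a hypothesis. Apply $(*)$ to the ground equation that gives $(s,t)$, and let $\ell$ and $r$ be the redex and its replacement after calculation. Then $(\ell,r)$ is an instance of the equation whose Expansion created the hypothesis. Hence $r$ is inert, and $(\ell^+,r)\in G$ by $(\dagger)$. There are two cases.

- If $s=\ell$, the step gives $(r,t)\in G$. Then $r=t$ by (a), and so $(s^+,t)\in G$.
- Otherwise $s=\mathsf{chk}(\ell)$, where $\ell$ is a configuration and $r$ is final. The step gives $(\mathsf{chk}(r),t)\in G$, which is the second alternative. □

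Call $\mathsf{end}(\vec v)$ *good* if $\psi(\vec v)$ holds. Let $U$ consist of the good final terms and of all configurations $\kappa$ such that $(\mathsf{chk}(\kappa),\mathsf{true})\in G$ or $(\kappa,r)\in G$ for a good final term $r$.

**Lemma 6.3.** *If a configuration $\kappa$ belongs to $U$, then so does $\kappa^+$.*

*Proof.* Let $\lambda$ be a configuration or a final term. Then:

1. If $(\lambda,r)\in G$ with $r$ good, then $\lambda\in U$.
2. If $(\mathsf{chk}(\lambda),\mathsf{true})\in G$, then $\lambda\in U$.

For configurations, both facts hold by definition. For final $\lambda$, the first holds because $\lambda=r$ by Lemma 6.2(a). The second holds because parts (b) and (a) give $\mathsf{chk}(\lambda)^+=\mathsf{true}$.

Now let $\kappa\in U$. If $(\kappa,r)\in G$ with $r$ good, then $(\kappa^+,r)\in G$ by Lemma 6.2(b), and fact 1 applies.

Otherwise $(\mathsf{chk}(\kappa),\mathsf{true})\in G$, and we apply Lemma 6.2(b) to this pair. In the first alternative, fact 2 gives $\kappa^+\in U$. In the second, there is a final term $r$ with $(\kappa^+,r)\in G$ and $(\mathsf{chk}(r),\mathsf{true})\in G$. Then $r$ is good by fact 2, and $\kappa^+\in U$ by fact 1. □

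**Theorem 6.4.** *From a one-sided inference sequence for $E_P$ over $\mathcal R_P\cup\mathcal R_{\mathit{check}}$, or for $E^\circ$, one can compute a tableau for $\{\varphi\}P\{\psi\}$. Its assertions are existential in the first case and first-order in the second. If $P,\varphi,\psi$ and the sequence are linear, the tableau can be made linear and quantifier-free in both cases.*

*Proof.* For a running symbol $f$, we define an existential formula $U_f(\vec a)$ expressing $f(\vec a)\in U$. It is the disjunction of

- $\exists(\chi\wedge\vec a=\vec t\wedge t')$ for each equation $\mathsf{chk}(f(\vec t))\approx t'\ [\chi]$ of the sequence, and
- $\exists(\chi\wedge\vec a=\vec t\wedge\psi(\vec t'))$ for each equation $f(\vec t)\approx\mathsf{end}(\vec t')\ [\chi]$ of the sequence.

Here $\vec a$ is fresh and $\exists$ binds all variables of the equation.

For $\mathcal R_P$, put $A_i=U_{\mathsf{state}_i}(\vec x)$ for $i<m$, and $A_m=\psi$. The instances of $E_P$ give $\varphi\Rightarrow A_1$, and Lemma 6.3 gives the implications for the edges.

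For $\mathcal R^\circ$, projecting $U$ to $\vec x$ does not suffice, since the watchdog may cut a run short. We use only configurations in which the replay agrees with the program, and require one for every positive clock value:
$$A_i(\vec x)\ :=\ \forall c>0.\ \exists\vec y,b.\ \ \varphi(\vec y)\wedge U_{\mathsf{st}_i}(\vec x,\vec y,b,c,i,\vec x).$$
We check that this is an inductive family.

- If $\varphi(\vec v)$ holds, the instance of $E^\circ$ with $b=c$ shows that $\mathsf{st}_1(\vec v,\vec v,c+1,c,1,\vec v)\in U$. Thus $A_1(\vec v)$ holds.
- Suppose $A_i(\vec v)$ and $g(\vec v)$ hold for an edge $(i,g,\vec e,j)$, and let $c>0$. Choose $\vec y$ and $b$ with $\varphi(\vec y)$ and $\mathsf{st}_i(\vec v,\vec y,b,c+1,i,\vec v)\in U$. Both the program and the replay take the given edge, so the successor is $\mathsf{st}_j(\vec e(\vec v),\vec y,b,c,j,\vec e(\vec v))$. It lies in $U$ by Lemma 6.3. Thus $A_j(\vec e(\vec v))$ holds.
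- If $A_m(\vec v)$ holds, then (W3) and Lemma 6.3 give $\mathsf{end}(\vec v)\in U$. Thus $\psi(\vec v)$ holds.

Lemma 3.2 yields the tableau. In the linear case, we first eliminate the quantifiers from the $A_i$. □

**Theorem 6.5.** *Let $P,\varphi,\psi$ be linear. There is a linear one-sided inference sequence for $E^\circ$ if and only if $\{\varphi\}P\{\psi\}$ has a linear quantifier-free tableau. There is a valid such sequence if and only if, in addition, $P$ halts under $\varphi$.*

*Proof.* The first claim combines Lemma 5.4 and Theorem 6.4. The second then follows from Theorem 5.3. □

### 6.2 A Two-Sided Lemma

Linear programs can require nonlinear invariants [5, 17]. We give such a program for which RI avoids the nonlinearity by comparing two running states.

**Theorem 6.6.** *There are linear $P,\varphi,\psi$ such that $E_P$ has a valid linear inference sequence over $\mathcal R_P\cup\mathcal R_{\mathit{check}}$ with a single lemma, but $\{\varphi\}P\{\psi\}$ has no linear tableau, even with quantifiers.*

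*Proof.* Let $\varphi$ be $x\ge0\wedge y=0\wedge z=0$, let $\psi$ be $z=0$, and let $P$ be:

```
1  while (y < x) {        5  while (y > 0) {
2      y := y + 1;        6      z := z - y;
3      z := z + y;        7      y := y - 1;
4  }                      8  }
                          9
```

For $a\ge0$, the state $(a,a,a(a+1)/2)$ on line 5 is reachable. From $(a,a,z)$ on line 5 with any other $z$, the execution ends in a state violating $\psi$. Hence, for every inductive family, the formula $\exists a\ge0.\ A_5(a,a,z)$ defines the triangular numbers. This set is infinite and has unbounded gaps, so it is not definable in Presburger arithmetic. Thus there is no linear tableau.

For RI, we use the lemma
$$L:\quad\mathsf{state}_1(x,y,z)\approx\mathsf{state}_5(x,y,z)\ \ [y\ge0\wedge z=z].$$
Apply Expansion at the root of its left-hand side. The equation for $\neg(y<x)$ has identical sides and is deleted. In the other equation, we add $y'=y+1$ and $z'=z+y'$ to the constraint and simplify the left-hand side:
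$$\begin{aligned}
\mathsf{state}_2(x,y,z)&\to^*\mathsf{state}_1(x,y',z')\to_L\mathsf{state}_5(x,y',z')\to\mathsf{state}_6(x,y',z')\\
&\to^*\mathsf{state}_5(x,y'-1,z'-y')\to^*\mathsf{state}_5(x,y,z).
\end{aligned}$$
The step with $L$ and the step after it are justified by $y'>0$. Now Deletion applies. The left-hand side of $E_P$ simplifies by $L$ to $\mathsf{chk}(\mathsf{state}_5(x,y,z))$, then to $\mathsf{chk}(\mathsf{end}(x,y,z))$, and then to $\mathsf{true}$. So $E_P$ is deleted as well.

It remains to prove termination of $\mathcal R_P\cup\mathcal R_{\mathit{check}}\cup\{L\}$. No rule leads from lines 5–9 back to lines 1–4. An infinite reduction of a term of sort $\mathit{state}$ would therefore eventually stay in one loop. This is impossible: the value of $x-y$ in the first loop, or of $y$ in the second, is positive at each entry to the body and decreases with each pass. Terms of the other sorts are treated as in Theorem 5.3. □

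## 7 Conclusion

For deterministic *while* programs over the integers, we gave a conversion over which a quantifier-free or existential tableau yields a valid RI proof exactly when the program is totally correct. With nonlinear constraints, every totally correct triple with quantifier-free pre- and post-conditions has such a proof. In linear arithmetic, one-sided sequences over the new system have exactly the strength of tableaux, while a two-sided lemma over the original system can prove more.

The price is a quadratic number of rules. Any proof that $P$ halts under $\varphi$ establishes termination of $\mathcal R^\circ$ through Theorem 5.3, but we have not tested termination tools on $\mathcal R^\circ$ directly. The replay relies on determinism, so nondeterministic programs need a different construction. It also remains open which extension of Hoare logic corresponds to linear RI with arbitrary lemmas.
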